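# The Cost of Small Kernels under Spectral Normalization

Claude

*Autonomous unpublished manuscript*

## Abstract

Spectral normalization controls a convolutional network through the product of its layers' operator norms. Most architectures build their large receptive fields from $3\times3$ kernels. This can inflate the product, and the known exact decomposition of a large kernel does so by a factor proportional to the kernel's side length. We determine how much inflation is unavoidable. Every $(2k+1)\times(2k+1)$ convolution, with any number of channels, is a composition of $k$ layers of size $3\times3$ whose norms multiply to at most $10$ times its own norm. A $7\times7$ filter already requires a factor of $2$. At depth $d$ the worst factor is $1+\Theta(k^2/d^2)$, for $d$ up to order $k^2$. For three-dimensional inputs, the worst factor at minimal depth is equivalent to the constant in von Neumann's inequality for three commuting contractions, so a recent counterexample makes it unbounded. Our lower bounds persist with arbitrary $1$-Lipschitz activations.

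## 1 Introduction

The product $\prod_i\|W_i\|$ of a network's spectral norms bounds its Lipschitz constant, and so converts margins into certified radii. It is also the leading factor in the adversarial generalization bounds of Farnia, Zhang and Tse (2018). To control it, those authors constrain each convolutional layer by the norm of the whole convolution operator, whereas Miyato et al. (2018) use the norm of a reshaped kernel. They apply this scheme both to AlexNet and to deeper networks with smaller kernels.

The usual justification for small kernels is that $k$ layers of size $3\times3$ can replace one layer of size $(2k+1)\times(2k+1)$ (Simonyan and Zisserman, 2015). With enough channels the replacement is exact (He, Li and Xu, 2022). That construction, however, makes $(2k-1)^2$ shifted copies of the input, and its norms multiply to at least $2k-1$ even when the target is the identity.

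We ask whether the replacement survives spectral normalization: *how much larger than the norm of a convolution must the product of the norms of its small factors be?*

The choice of norm matters. If each $3\times3$ layer is charged the standard upper bound of three times its reshaped kernel norm, then a diagonal shift by $k$ pixels costs $3^k$ at depth $k$, because its only tap is a product of $k$ corner taps. With the operator norm, the answer depends on the number of spatial dimensions. Classical filter theory shows that nothing is lost for sequences. Our contributions concern the remaining dimensions:

1. Proving that for images the worst loss at minimal depth lies between $2$ and $10$ for every $k\ge3$, and that a constant loss is achievable with $O(k)$ hidden channels per input and output channel,
2. Showing that depth $\Theta(k/\sqrt\varepsilon)$ is necessary and sufficient to reduce the loss to $1+\varepsilon$ for large $k$,
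3. Identifying the loss in higher dimensions with the von Neumann constant, up to a factor depending only on the dimension,
4. Extending the lower bounds to nonlinear networks.

## 2 Preliminaries

### 2.1 Convolutional layers, Spectral norms

Let $D$ be the number of spatial dimensions. A *filter* is a Laurent polynomial
$$w(z)=\sum_{j\in\mathbb Z^D}w_jz^j,\qquad z^j=z_1^{j_1}\cdots z_D^{j_D},$$
whose *taps* $w_j$ are real $c_{\rm out}\times c_{\rm in}$ matrices. It acts with stride one by $(w*x)_p=\sum_jw_jx_{p-j}$, so composing layers multiplies their filters. The filter has *radius $k$* if its taps vanish outside $[-k,k]^D$.

The spectral norm of the convolution is
$$\|w\|=\max_{|z_1|=\dots=|z_D|=1}\|w(z)\|_2 .$$
This is the supremum over image sizes of the operator norm with zero or circular padding. We write $w^*$ for the pointwise adjoint on the torus, and $\mu\cdot w$ for the filter with taps $\mu(j)w_j$.

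### 2.2 Stacks, Normalization cost

For a filter $w$ of radius $d$, define its *cost at depth $d$* by
$$\|w\|_{(d)}=\inf\Big\{\prod_{i=1}^d\|W_i\|\ :\ w=W_d\cdots W_1,\ \text{each }W_i\text{ has radius }1\Big\}.$$
The hidden layers may have any finite number of channels. Scalars can be moved between layers, so a stack normalized by $\|W_i\|\le\beta$ can compute $w$ if $\beta^d>\|w\|_{(d)}$, and cannot if $\beta^d<\|w\|_{(d)}$.

For $d\ge k$, the worst loss is
$$\Gamma_D(k,d)=\sup\big\{\|w\|_{(d)}\ :\ w\text{ has radius }k,\ \|w\|\le1\big\},$$
where the supremum covers all numbers of input and output channels. It is at least $1$ and is nonincreasing in $d$. Depth $k$ is the smallest that reaches every tap.

## 3 Normalization cost bounds

We begin at minimal depth. The statement for $D=1$ is classical and is included for comparison.

**Theorem 1.** *For every $k\ge1$, we have $\Gamma_1(k,k)=1$ and $\Gamma_2(k,k)\le10$. For every $k\ge3$, the single-channel filter*
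$$w=\tfrac14z_2^{k}\,(2+z_1^k+z_1^{-k})+\tfrac14z_2^{-k}\,(2-z_1^k-z_1^{-k})\tag{1}$$
*has $\|w\|=1$ and $\|w\|_{(k)}=2$.*

*Proof.* See Appendix A.1. ∎

For the upper bound, we split a filter into four corner pieces, a central piece and a remainder. Each of the five pieces costs at most $\|w\|$. The remainder has norm at most $\|w\|/2$, and we repeat the construction on it.

The central piece uses of order $k^2$ copies of the input. At the price of a larger constant, which we have not optimized, linear width is enough.

**Theorem 2.** *Every two-dimensional filter $w$ of radius $k$ is a product of $k$ layers of size $3\times3$ with $O(k(c_{\rm in}+c_{\rm out}))$ hidden channels and $\prod_i\|W_i\|\le410\|w\|$.*

*Proof.* See Appendix A.2. ∎

Extra depth reduces the loss, and the next theorem gives the rate.

**Theorem 3.** *There is an absolute constant $c_0>0$ such that*
$$\Gamma_2(k,d)\le1+576\,\frac{k^2}{d^2}\quad\text{for all }d\ge k,\qquad\quad \Gamma_2(k,d)\ge1+c_0\frac{k^2}{d^2}\quad\text{for }k\le d\le c_0k^2 .$$
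*The lower bound holds for filters with three input and three output channels.*

*Proof.* See Appendix A.3. ∎

Thus, for $0<\varepsilon\le1$ and $k\ge(c_0\varepsilon)^{-1/2}$, the least depth with loss at most $1+\varepsilon$ is $\Theta(k/\sqrt\varepsilon)$. No fixed multiple of the minimal depth makes small kernels lossless, however wide the network is. The obstruction is a positive semidefinite matrix polynomial that is not a sum of squares.

To treat volumes and videos, define the matrix von Neumann constant
$$K_D=\sup\Big\|\sum_jp_j\otimes T_1^{j_1}\cdots T_D^{j_D}\Big\|\in[1,\infty].$$
The supremum is over matrix polynomials $p=\sum_{j\ge0}p_jz^j$ with $\|p\|\le1$ and commuting Hilbert space contractions $T_1,\dots,T_D$. We denote the operator inside the norm by $p(T)$. The dilation theorems of Sz.-Nagy and Andô give $K_1=K_2=1$ (see Paulsen, 2002).

**Theorem 4.** *In every dimension $D$,*
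$$K_D\ \le\ \liminf_{k\to\infty}\Gamma_D(k,k)\ \le\ \sup_k\Gamma_D(k,k)\ \le\ \sqrt2\,(8D+1)^DK_D .$$
*Moreover, $\Gamma_D(k,d)\le(1-13Dk^2/d^2)^{-1}$ whenever $d^2>13Dk^2$.*

*Proof.* See Appendix A.4. ∎

The preprint arXiv:2612.33651 shows that von Neumann's inequality for three commuting contractions fails with every constant, so that $K_D=\infty$ for $D\ge3$. Given that result, which we use nowhere else, the losses at minimal depth are
$$\Gamma_1(k,k)=1,\qquad 2\le\Gamma_2(k,k)\le10\ \ (k\ge3),\qquad \Gamma_3(k,k)\to\infty .$$

## 4 Spectral normalization of nonlinear stacks

Our factorizations hold exactly under circular padding at every image size. On bounded inputs they also hold with ReLU or ELU activations between the layers: a large bias keeps each unit in its linear range, and the next bias subtracts it. Conversely, activations cannot lower the cost.

**Theorem 5.** *Let $F$ be a network on the periodic grid $\mathbb Z_N^D$, with $N>2d$. Suppose that it has layers $W_1,\dots,W_d$ of radius one, arbitrary biases, and $1$-Lipschitz entrywise activations. If $w$ has radius $d$ and $F(x)=w*x$ on a nonempty open set of inputs, then $\prod_i\|W_i\|\ge\|w\|_{(d)}$.*

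*Proof.* See Appendix A.5. ∎

For example, any network of three $3\times3$ layers that computes the $7\times7$ filter (1) has a norm product at least twice its true Lipschitz constant.

These results concern stride one. They address the product of spectral norms, and not the depth, width and Frobenius factors that also enter generalization bounds. The best constant in Theorem 1, the least width in Theorem 2, and the rate for $d\gg k^2$ remain open.

## 5 Related Works

Operator norms of convolutional layers are also computed or constrained by Tsuzuku et al. (2018), Gouk et al. (2018) and Sedghi et al. (2019). Exact decompositions into small kernels, without norm guarantees, are given by Zhou (2020) in one dimension and by He, Li and Xu (2022) in two. Theorem 2 reduces the loss of the latter construction from order $k$ to a constant and its width from order $k^2$ to order $k$, at the same depth.

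Gunasekar et al. (2018) and Jagadeesan et al. (2022) study the analogous cost for Euclidean weight norms. Li et al. (2019) show that a natural factored parametrization of orthogonal convolutions is incomplete in two dimensions, and Németh et al. (2023) find obstructions to factorization in bivariate quantum signal processing. Those obstructions concern factors of a prescribed form. Ours are quantitative and allow all layers of radius one.

The closest mathematical work is in operator theory. Blecher and Paulsen (1991) factor polynomials into contractive terms, with no bound on the number of terms. Hartz (2023) proves von Neumann's inequality up to a constant for homogeneous polynomials in three variables, by splitting the monomials into regions and applying Andô's theorem to each. Our upper bounds adapt that strategy to a square of taps, and the flat windows in Lemma 4 are those of his Remark 2.7. The unrolling in Lemma 3 resembles a construction of Belovs and Yolcu (2023) for quantum queries.

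Inverting a smoothing kernel, as in Lemma 5, is a method from sum-of-squares hierarchies (Fang and Fawzi, 2021; Laurent and Slot, 2023). Our depth lower bound uses the biquadratic form of Choi and Lam (1977). It follows Rudin (1963) in deriving a two-dimensional obstruction from a positive polynomial that is not a sum of squares.

## Appendix A: Proofs

We use three conventions throughout.

**Complex factors are allowed.** The real form $\begin{pmatrix}W'&-W''\\W''&W'\end{pmatrix}$ of a filter $W'+iW''$ respects products. It is unitarily equivalent to $W(z)\oplus\overline{W(\bar z)}$, so it has the same norm. A real product is recovered as the upper left block.

**Infinite-dimensional hidden layers are allowed.** The $t$-th hidden space can be compressed to the span of the ranges of the taps of $W_t\cdots W_1$, which is finite-dimensional. This preserves the product and does not increase any norm.

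**Half-layers can be paired.** A *half-layer* is a filter of norm at most one supported in $\{0,1\}^D$. Write $\mathbf 1=(1,\dots,1)$. If $z^{m\mathbf 1}w$ is a product of at most $2m$ half-layers, then $\|w\|_{(m)}\le1$. Indeed, pad with identities, multiply the factors in pairs, and multiply each pair by $z^{-\mathbf 1}$.

### A.1 Proof of Theorem 1

**Lemma 1.** *The cost $\|\cdot\|_{(d)}$ is a norm, is invariant under the reflections $z_i\mapsto z_i^{-1}$, and satisfies $\|w\|\le\|w\|_{(d)}\le\sum_j\|w_j\|_2$. In particular, $\Gamma_D(k,d)\le(2k+1)^D$.*

*Proof.* Homogeneity, invariance and the first inequality are immediate, as is the case $d=1$. For $d\ge2$, take factorizations of $w$ and $w'$ with norm products $a$ and $a'$. Rescale them so that the inner layers have norm $1$ and the outer layers have norms $\sqrt a$ and $\sqrt{a'}$, respectively. Then
$$w+w'=\begin{pmatrix}W_d&W_d'\end{pmatrix}\,(W_{d-1}\oplus W'_{d-1})\cdots(W_2\oplus W_2')\begin{pmatrix}W_1\\W_1'\end{pmatrix}$$
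has norm product at most $a+a'$. Finally, a single tap is a product of shifts and a constant, so it costs $\|w_j\|_2\le\|w\|$. ∎

For $m\ge1$ and a real unit vector $a=(a_0,\dots,a_m)$, let $G_a(z)$ be the block column with entries $a_{o_1}\cdots a_{o_D}z^oI$, indexed by $o\in\{0,\dots,m\}^D$. The size of $I$ is determined by context. Note that $G_a^*G_a=I$. Extend $a$ by zero, and put
$$r_a(t)=\sum_sa_sa_{s+t},\qquad \mu_a(j)=\prod_ir_a(j_i).$$

**Lemma 2.** *For every constant matrix $R$, we have $\|G_a^*RG_a\|_{(m)}\le\|R\|_2$. For every filter $w$, we have $\mu_a\cdot w=G_a^*RG_a$ for some $R$ with $\|R\|_2\le\|w\|$.*

*Proof.* The column $G_a$ is a constant isometry followed by $\operatorname{diag}(z^o)$. This diagonal matrix is a product of $m$ diagonal half-layers. Likewise, $z^{m\mathbf 1}G_a^*$ is a product of $m$ half-layers, which proves the first claim. For the second, take $R=[w_{o'-o}]_{o,o'}$. This is a finite section of the convolution operator of the reflected filter. ∎

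A *contractive realization* of a matrix function $f$ is a formula
$$f(z)=A+B\Delta(z)(I-E\Delta(z))^{-1}C,\qquad\Delta(z)=\sum_iz_i\Pi_i,$$
valid for $|z_i|<1$. Here $\begin{pmatrix}A&B\\C&E\end{pmatrix}$ is a contraction, and the $\Pi_i$ are orthogonal projections summing to the identity on a Hilbert space, called the *state space*. Agler's theorem (1990) states that a matrix polynomial $p$ has such a realization if $\|p(T)\|\le1$ for all commuting contractions $T_1,\dots,T_D$. For $D=2$ it therefore suffices that $\|p\|\le1$ (see also Knese, 2019, Theorem 1.2).

**Lemma 3.** *Suppose that $f$ has a contractive realization, and let $f_t$ be its homogeneous part of degree $t$. For $m\ge1$ and unit vectors $u,v\in\mathbb R^{\{0,\dots,m\}}$, the filter*
$$\sum_{0\le t\le s\le m}v_su_tf_{s-t}$$
*is a product of $m$ half-layers. If the state space has dimension $n$, then $n+(m+1)(c_{\rm in}+c_{\rm out})$ channels suffice.*

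*Proof.* We have $f_0=A$ and $f_t=B\Delta(E\Delta)^{t-1}C$ for $t\ge1$. Map the input $x$ isometrically to registers $x_t=u_tx$ and a state $\xi=0$. For $t=0,\dots,m$, replace $(x_t,\xi)$ by $(Ax_t+B\xi,\ Cx_t+E\xi)$. Between consecutive replacements, multiply $\xi$ by $\Delta(z)$.

At the end, register $s$ holds $y_s=\sum_{t\le s}u_tf_{s-t}x$. Output $\sum_sv_sy_s$. The $m$ multiplications by $\Delta$ are half-layers. Every other operation is a constant contraction and can be absorbed into one of them. ∎

**The upper bound for images.** The case $k=1$ is trivial. Let $k\ge2$, and let $w$ have radius $k$ with $\|w\|\le1$. We write multipliers as functions of $(x,y)=j/k\in[-1,1]^2$.

Apply Lemma 3 to the polynomial $f=(z_1z_2)^kw$, with $m=2k-1$ and constant vectors $u=v$. This multiplies $f_t$ by $(1-t/(2k))_+$. The tap $w_j$ appears in degree $t=j_1+j_2+2k$, so pairing half-layers gives
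$$\big\|\tfrac12(-x-y)_+\cdot w\big\|_{(k)}\le1 .$$
The three reflected multipliers satisfy the same bound, and the four add up to $\max(|x|,|y|)$. Lemma 2, with a constant window and $m=k-1$, gives
$$\|(1-|x|)(1-|y|)\cdot w\|_{(k)}\le1 .$$
Hence
$$\|w\|_{(k)}\le5+\|e\cdot w\|_{(k)},\qquad e=1-\max(|x|,|y|)-(1-|x|)(1-|y|).\tag{2}$$

We claim that $\|e\cdot w\|\le\frac12$. For $n\ge1$ put $b_n=2/(\pi n)^2$, $X_n=\cos n\pi x$ and $Y_n=\cos n\pi y$. The Fourier series $\sum_nb_n\cos n\pi t=\frac13-|t|+\frac{t^2}2$, valid for $|t|\le2$, yields
$$1-\max(|x|,|y|)=\tfrac13-\sum_n(-1)^nb_n(X_n+Y_n)+\sum_nb_nX_nY_n,\qquad 1-|x|=\tfrac12+\sum_{n\text{ odd}}2b_nX_n .$$
Therefore
$$e=\tfrac1{12}-\sum_{n\text{ even}}b_n(X_n+Y_n)+\sum_nb_nX_nY_n-\sum_{l,n\text{ odd}}4b_lb_nX_lY_n .$$
We have $\sum_{\rm even}b_n=\frac1{12}$, $\sum_{\rm odd}b_n=\frac14$, $\sum_{\rm odd}4b_n^2=\frac16$ and $4b_n<1$. After the terms with $l=n$ are combined, the absolute values of the coefficients sum to
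$$\tfrac1{12}+\tfrac16+\big(\tfrac13-\tfrac16\big)+\big(\tfrac14-\tfrac16\big)=\tfrac12 .$$
Multiplying the taps by $X_n$ or $Y_n$ averages two translates of $w$ on the torus, and so does not increase its norm. This proves the claim.

Now (2) gives $\Gamma_2(k,k)\le5+\frac12\Gamma_2(k,k)$. This quantity is finite by Lemma 1, so it is at most $10$.

**The filter (1).** On the torus, its two terms have absolute values $\frac12(1\pm\operatorname{Re}z_1^k)$. Since $w(1,1)=1$, we get $\|w\|=1$. Lemma 1 gives $\|w\|_{(k)}\le2$.

Suppose that $w=W_k\cdots W_1$, and let $W_i^\pm(z_1)$ be the coefficient of $z_2^{\pm1}$ in $W_i$. On the circle it has norm at most $\|W_i\|$. The coefficient of $z_2^{\pm k}$ in $w$ is $W_k^\pm\cdots W_1^\pm$, and it equals $1$ on $\Omega_\pm=\{\zeta:\zeta^k=\pm1\}$. Average over each of these sets, add, and apply Cauchy–Schwarz:
$$2\le\sqrt{S_1S_k}\,\prod_{i=2}^{k-1}\|W_i\|,\qquad S_i=\sum_\pm\frac1k\sum_{\zeta\in\Omega_\pm}\|W_i^\pm(\zeta)\|_2^2 .$$
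Since $k\ge3$, the functions $\zeta^{-1},1,\zeta$ are orthonormal on each $\Omega_\pm$. The taps of $W_1$ and $W_k$ are vectors, so for $i\in\{1,k\}$ the number $S_i$ is the sum of the squared norms of six taps. By Parseval's identity, $S_i\le\|W_i\|^2$. Hence $\prod_i\|W_i\|\ge2$.

**Sequences.** We recall the lattice factorization (Vaidyanathan, 1993). If $\|w\|\le1$, the matrix Fejér–Riesz theorem completes $z^kw$ to a block column $V=\sum_{t=0}^{n}V_tz^t$ with $n=2k$ and $V^*V=I$. In particular, $V_0^*V_n=0$. Let $\Pi$ project onto the range of $V_n$. Then $V=(I-\Pi+z\Pi)V'$, where $V'$ is an isometric polynomial of degree at most $n-1$. By induction, $z^kw$ is a product of $2k$ half-layers. ∎

### A.2 Proof of Theorem 2

We first give a decomposition that works in every dimension.

**Lemma 4.** $\Gamma_D(k,k)\le\sqrt2(8D+1)^DK_D$.

*Proof.* Assume that $K_D<\infty$. Put $h=\lceil k/(4D)\rceil$. The multipliers
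$$\prod_i\big(1-|j_i-l_ih|/h\big)_+,\qquad l\in\mathbb Z^D,$$
sum to one. Only those with all $|l_i|\le4D$ meet $[-k,k]^D$. Each acts on the torus by convolution with a modulated Fejér kernel, which has $L^1$ norm one. Thus $w$ is a sum of at most $(8D+1)^D$ pieces, each of norm at most $\|w\|$.

After reflections, a piece has the form $z^\alpha p$. Here $\alpha\in[-k,0]^D$, and $p$ is a polynomial of total degree at most $s=2D(h-1)\le k/2$. Agler's theorem gives a contractive realization of $f=p/(K_D\|w\|)$.

Apply Lemma 3 with $m=k$. Take $v$ constant, and take $u$ constant on $\{0,\dots,k-s\}$ and zero elsewhere. The resulting filter is $\sqrt{(k-s+1)/(k+1)}\,f$, and this square root is at least $1/\sqrt2$. Finally, write $z^\alpha$ as a product of $k$ monomials with exponents in $\{-1,0\}^D$, and multiply one into each half-layer. This gives $k$ layers of radius one, so the piece costs at most $\sqrt2K_D\|w\|$. Sum the pieces by Lemma 1. ∎

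For $D=2$ the constant is $289\sqrt2<410$, and it remains to bound the state dimension.

A square rational matrix function is *inner* if it is holomorphic in the open polydisc and unitary on the torus. Kummert's theorem (Knese, 2019, Theorems 1.1 and 1.4) states that such a function of two variables has a unitary realization of state dimension $n_1+n_2$. Here $n_i$ is the largest minimal state dimension of its restrictions to the variable $z_i$, with the other variable fixed on the circle. For a rational inner function of one variable, the minimal dimension is the number of zeros of its determinant in the disc.

Take $p$ from the proof of Lemma 4, and rescale it to have norm slightly below one. The slack in the constant $410$ allows this. We use a matrix version of a construction of Rudin (1969). Let $c=c_{\rm in}+c_{\rm out}$ and
$$\zeta=(z_1z_2)^k,\qquad H=\begin{pmatrix}0&p\\\zeta p^*&0\end{pmatrix},\qquad g=(\zeta I+H)(I+H)^{-1}.$$
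The matrix $H$ is a polynomial of norm less than one, so $g$ is holomorphic on the closed bidisc. On the torus, $H^*=\bar\zeta H$. Hence $H$ is normal there, and $g=\zeta(I+H)^*(I+H)^{-1}$ is unitary. The polynomial $\det(\zeta I+H)$ has degree at most $ck$ in each variable. So $g$ has a unitary realization of state dimension at most $2ck$.

Every monomial of $\zeta$ and of $\zeta p^*$ has total degree greater than $k$. Through degree $k$, the function $g$ therefore agrees with
$$H_0(I+H_0)^{-1}=H_0,\qquad H_0=\begin{pmatrix}0&p\\0&0\end{pmatrix}.$$
Lemma 3 with $m=k$ uses only these degrees, so we may apply it to the upper right block of $g$ in place of $p$. Each piece then needs $O(ck)$ channels, and there are at most $289$ pieces. ∎

### A.3 Proof of Theorem 3

**Lemma 5.** *Let $w$ have radius $k$, and suppose that $\lambda=13Dk^2/m^2<1$. Let $a$ be the unit vector with $a_t\propto\sin\frac{\pi(t+1)}{m+2}$ for $0\le t\le m$. Then $w=G_a^*RG_a$ for a constant matrix $R$ with $\|R\|_2\le\|w\|/(1-\lambda)$.*

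*Proof.* Write $z_i=e^{\mathrm i\theta_i}$. Multiplying the taps by $r_a(j_i)$ averages $w$ over the shifts $\theta_i\mapsto\theta_i+\phi$, where $\phi\in[-\pi,\pi]$ has the even density $|\sum_ta_te^{\mathrm it\phi}|^2/(2\pi)$. We have $\mathbb E\cos\phi=r_a(1)=\cos\frac\pi{m+2}$, and therefore
$$\mathbb E\phi^2\le\frac{\pi^2}2\,\mathbb E(1-\cos\phi)\le\frac{\pi^4}{4m^2}.$$
Bernstein's inequality gives $\|\partial_{\theta_i}^2w\|\le k^2\|w\|$. By Taylor's formula, the averaging changes $w$ by at most $\frac{\pi^4k^2}{8m^2}\|w\|$. Each averaging is a contraction, so together they give $\|w-\mu_a\cdot w\|\le\lambda\|w\|$.

By the Neumann series on filters of radius $k$, we can write $w=\mu_a\cdot w'$ with $\|w'\|\le\|w\|/(1-\lambda)$. Apply Lemma 2 to $w'$. ∎

Lemmas 2 and 5 imply
$$\Gamma_D(k,d)\le(1-13Dk^2/d^2)^{-1}\qquad\text{for }d^2>13Dk^2.\tag{3}$$
For $D=2$ and $d\ge8k$, this is at most $1+52k^2/d^2$. For $k\le d<8k$, Theorem 1 gives $\Gamma_2(k,d)\le10\le1+576k^2/d^2$. This proves the upper bound.

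For the lower bound, we construct a quadratic form on filters that a normalized layer can barely increase, but that the target increases by order $k^2/d^2$. With indices modulo $3$, the Choi–Lam matrix is
$$\mathcal C(s)=\operatorname{diag}\big(2s_a^2+s_{a+1}^2\big)_{a=0}^2-ss^\top,\qquad s\in\mathbb R^3.$$
It is positive semidefinite. Indeed, when all $s_a\ne0$, this is equivalent to $\sum_a1/(2+t_a)\le1$, where $t_a=s_{a+1}^2/s_a^2$. Since $t_0t_1t_2=1$, that inequality reduces to $t_0t_1+t_1t_2+t_2t_0\ge3$, which is the AM–GM inequality. The other cases follow by continuity. Also, $\mathcal C(s)\preceq3I$ when all $|s_a|\le1$.

**Lemma 6.** *There are an absolute constant $\rho\in(0,1)$ and a real linear functional $\Lambda$ on bounded smooth Hermitian $3\times3$ matrix functions of $\xi\in\mathbb R^2$ with the following properties.*

1. *$\Lambda(U^*U)\ge0$ for every finite sum $U(\xi)=\sum_\omega C_\omega e^{\mathrm i\omega\cdot\xi}$ of matrices with three columns in which all $\|\omega\|_\infty\le\rho$.*
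2. *$16\le\Lambda(I)\le18$.*
3. *$\Lambda(\Phi)\le-2$ whenever $\Phi(\xi)=\mathcal C(1,\xi_1,\xi_2)+O(|\xi|^3)$ at the origin and $\operatorname{tr}\Phi(\xi)\le2(1+|\xi|^2)$ everywhere.*

*Proof.* Let $E_{ab}$ be the $3\times3$ matrix units, and set
$$M_{aa}=5E_{aa}+2E_{a-1,a-1}+9E_{a+1,a+1},\qquad M_{ab}=4(E_{ab}+E_{ba})\quad(a\ne b).$$
After a permutation, the block matrix $[M_{ab}]_{a,b=0}^2$ is the direct sum of $I_3+4\cdot\mathbf 1\mathbf 1^\top$ and three copies of $\begin{pmatrix}2&4\\4&9\end{pmatrix}$. It is therefore positive definite. Define
$$\Lambda_0(\Phi)=\operatorname{tr}\Big[\Phi(0)M_{00}+\sum_{a=1}^2\partial_a\Phi(0)M_{0a}+\frac12\sum_{a,b=1}^2\partial_a\partial_b\Phi(0)M_{ab}\Big].$$
Then $\Lambda_0(I)=16$ and $\Lambda_0(\mathcal C(1,\xi_1,\xi_2))=3(5+2)-6\cdot4=-3$.

Write $U_0=U(0)$, $U_a=\partial_aU(0)$ and $U_{ab}=\partial_a\partial_bU(0)$. The product rule gives
$$\Lambda_0(U^*U)=\sum_{a,b=0}^2\operatorname{tr}(U_a^*U_bM_{ab})+\operatorname{Re}\sum_{a,b=1}^2\operatorname{tr}(U_0^*U_{ab}M_{ab}).$$
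The first sum is at least a positive absolute constant times $\|U_0\|_F^2$. Completing the square gives an absolute constant $A_1$ with
$$\Lambda_0(U^*U)\ge-A_1\sum_{a,b=1}^2\|U_{ab}\|_F^2.\tag{4}$$

Fix a Schwartz function $\chi$ with $\int\chi(y)e^{\mathrm i\omega\cdot y}dy=1$ for $\|\omega\|_\infty\le1$. For $U$ as in property 1, integration by parts gives
$$U_{ab}=\rho^2\int U(y/\rho)\,\partial_a\partial_b\chi(y)\,dy .$$
Put $d\nu=\sum_{a,b}|\partial_a\partial_b\chi|\,dy$ and $A_2=A_1\nu(\mathbb R^2)$, and define
$$\Lambda(\Phi)=\Lambda_0(\Phi)+A_2\rho^4\int\operatorname{tr}\Phi(y/\rho)\,d\nu(y).$$
Property 1 follows from (4) and Cauchy–Schwarz. Properties 2 and 3 hold once $\rho$ is so small that $2A_2\int(\rho^4+\rho^2|y|^2)\,d\nu\le1$. ∎

Let $k\le d\le c_0k^2$. This forces $k\ge1/c_0$, so we may assume $d\ge k\ge100$. Regard filters as functions of $\xi$ through $z_a=\exp(\mathrm i\rho\xi_a/(3d))$. For a complex filter $U$ with three input channels, put $Q(U)=\Lambda(U^*U)$. By property 1, $Q(U)\ge0$ whenever $U$ has radius $3d$.

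**The effect of one layer.** Let $W$ have radius one and $U$ have radius $d$. Lemma 5, with $m=d$, gives $W=G^*RG$, where $G=G_a$ and $\|R\|_2\le\|W\|/(1-26/d^2)$. Define
$$X=(\|R\|_2^2I-R^*R)^{1/2}GU,\qquad Y=(I-GG^*)RGU .$$
Both have radius $3d$. Since $G^*G=I$,
$$\|R\|_2^2\,U^*U-(WU)^*(WU)=X^*X+Y^*Y .$$
Applying $\Lambda$ gives
$$Q(WU)\le(1-26/d^2)^{-2}\,\|W\|^2\,Q(U).\tag{5}$$

**The target.** Write $z_a=e^{\mathrm i\theta_a}$, and let
$$q=\lfloor k/2\rfloor,\qquad\delta=\frac{q\rho}{3d},\qquad P=\mathcal C(\delta,\sin q\theta_1,\sin q\theta_2).$$
Set $w=J(I-P/3)J^*$, where $J=\operatorname{diag}(\mathrm i,1,1)$. The conjugation by $J$ makes all the taps real. The filter has radius $k$, and $\|w\|\le1$ because $0\preceq P\preceq3I$.

Since $q\theta_a=\delta\xi_a$, we have
$$P/\delta^2=\mathcal C\big(1,\ \delta^{-1}\sin\delta\xi_1,\ \delta^{-1}\sin\delta\xi_2\big).$$
This function satisfies the conditions of property 3, so $\Lambda(P)\le-2\delta^2$. Also $\Lambda(P^2)\ge0$ by property 1, and $Q(J)=\Lambda(I)\in[16,18]$. Hence
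$$Q(wJ)=\Lambda(I)-\tfrac23\Lambda(P)+\tfrac19\Lambda(P^2)\ge(1+\delta^2/14)\,Q(J).$$

Given a factorization $w=W_d\cdots W_1$, apply (5) $d$ times, starting from $U=J$. This yields
$$\prod_i\|W_i\|^2\ge\Big(1+\frac{\delta^2}{14}\Big)\Big(1-\frac{52}d\Big)\ge1+\Big(\frac{\rho^2}{1134}-104c_0\Big)\frac{k^2}{d^2},$$
where we used $\delta\ge\rho k/(9d)$ and $1/d\le c_0k^2/d^2$. For small enough $c_0$, the right side is at least $(1+c_0k^2/d^2)^2$. ∎

### A.4 Proof of Theorem 4

The upper bounds are Lemma 4 and (3). For the lower bound, fix a matrix polynomial $p$ with $\|p\|\le1$ and degree at most $n_0\ge1$ in each variable, together with commuting contractions $T_i$. It suffices to show that $\liminf_k\Gamma_D(k,k)\ge\|p(T)\|$. By passing to the real form of $p$ and by continuity, we may assume that $p$ has real taps and that $\|T_i\|<1$. The constants below may depend on $p$, $T$ and $D$, but not on $k$ or on the hidden widths.

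We move the tuple close to the identity, where small kernels almost obey von Neumann's inequality. Put $\eta=k^{-2/3}$ and $r=1-\eta$, and define
$$Z_i=(rI+T_i)(I+rT_i)^{-1}=I-\eta B_i,\qquad B_i=(I-T_i)(I+rT_i)^{-1}.$$
As $k\to\infty$, the operator $B_i$ converges in norm to one whose real part is $(I+T_i^*)^{-1}(I-T_i^*T_i)(I+T_i)^{-1}$. This is bounded below by a positive multiple of $I$. So for large $k$, both $Z_i$ and $I-D\eta B_i$ are contractions.

Let $V$ be a matrix polynomial of degree at most two in each variable. Its $3^D$ Taylor coefficients at $\mathbf 1$ have norm $O(\|V\|)$. Comparing first-order expansions gives
$$V(Z)=\frac1D\sum_{i=1}^DV(I,\dots,I-D\eta B_i,\dots,I)+O(\eta^2\|V\|).$$
Each summand involves only one contraction, so it has norm at most $\|V\|$ because $K_1=1$. Therefore
$$\|V(Z)\|\le(1+O(\eta^2))\|V\|.\tag{6}$$

The disc automorphism $\psi(\zeta)=(\zeta-r)/(1-r\zeta)$ satisfies $\psi(Z_i)=T_i$. Let $\psi_n$ be its Taylor polynomial of degree $n=\lfloor2k/n_0\rfloor$. The omitted coefficients have absolute sum at most $2r^n$, which tends to zero. Hence the polynomial
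$$g(z)=p(\psi_n(z_1),\dots,\psi_n(z_D))$$
satisfies $\|g\|\le1+o(1)$ and $\|g(Z)-p(T)\|=o(1)$.

The filter $w=z^{-k\mathbf 1}g$ has radius $k$. Any factorization $w=W_k\cdots W_1$ writes $g$ as the product of the polynomials $z^{\mathbf 1}W_i$, and (6) applies to each of them. Thus
$$\|p(T)\|-o(1)\le(1+O(\eta^2))^k\,\|w\|_{(k)}.$$
Since $k\eta^2\to0$ and $\|w\|\le1+o(1)$, the claim follows. ∎

### A.5 Proof of Theorem 5

Suppose first that the activations are smooth. At any input, the Jacobian of $F$ is $W_dS_{d-1}\cdots S_1W_1$, where the $S_i$ are diagonal contractions that may vary from pixel to pixel. We restore translation invariance by treating the pixel position as an extra channel index.

Let $\tau^j$ be translation by $j$ on $\mathbb Z_N^D$, and define filters of radius one by
$$\widetilde W_i(z)=\sum_j\big((W_i)_j\otimes\tau^j\big)z^j .$$
Diagonalizing the translations shows that $\|\widetilde W_i\|=\|W_i\|$. The $S_i$ do not move pixels, and $N>2d$. So the $j$-th tap of $\widetilde W_dS_{d-1}\cdots S_1\widetilde W_1$ is exactly the part of the Jacobian that moves pixels by $j$.

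Compress this product on both sides by the constant unit vector on $\mathbb Z_N^D$. The result is a filter $\bar J(x)$ with
$$\bar J(x)_j=N^{-D}\sum_p\frac{\partial F_{p+j}}{\partial x_p}(x)\quad(\|j\|_\infty\le d),\qquad\|\bar J(x)\|_{(d)}\le\prod_i\|W_i\|.\tag{7}$$
On the given open set $\bar J(x)=w$, which proves the smooth case.

In general, mollify the activations. They remain $1$-Lipschitz, and the resulting networks converge uniformly to $F$. Average their filters $\bar J(x)$ against a smooth probability density with compact support in the open set. By integration by parts, these averages converge to $w$. The cost is a norm on a finite-dimensional space, so the bound in (7) passes to the averages and to their limit. ∎
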